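# Conservative Bandits When the Default Is Learning Too

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative bandit algorithm must earn, at all times, a $1-\alpha$ fraction of what a default arm would have earned. We ask what happens when the default is itself a learning algorithm, whose future behaviour can be observed only by continuing to run it. For a fixed default arm with mean $\mu_0$, the constraint adds about $K/(\alpha\mu_0)$ to the regret, whether it is imposed in expectation or with high probability. For a learning default the two versions separate. In expectation the price is still $K/(\alpha\mu_0)$, up to logarithmic factors, for every default. With probability $1-\delta$ it is
$$\frac{K}{\alpha\mu_0\,(\alpha+\delta)},$$
again up to logarithmic factors. It thus grows linearly in $1/\delta$ until it becomes quadratic in $1/\alpha$. A single algorithm, which dismisses the default at a randomized moment, attains both bounds. The lower bound holds for a deterministic default whose code is public, and for $\delta=1/n$ it is tight up to a constant over a range of horizons $n$. With adversarial rewards, a learning default can make sublinear regret impossible.

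## 1 Introduction

Quillmart, an imaginary online shop, lets a vendor's learning system choose the offer on its front page. The system may be excellent, since it was tuned on thousands of similar shops. It may also be stuck on a poor offer. It comes with no guarantee, and the owner would prefer a method that has one. Her bank agrees on one condition: at no date may the takings fall more than 10% below what the vendor's system would have brought in.

This sounds like the conservative bandit problem of Wu, Shariff, Lattimore and Szepesvári (2016), so the owner follows their advice. She leaves the vendor in charge of most visitors and spends her allowance on experiments. Soon she can prove that the vendor's choices have been poor. When she moves to cancel the contract, the vendor replies that the system *was just about to get good*.

Her data cannot refute this. Samples of a fixed arm reveal what it will earn next month, but the past of a learning system need not. The vendor's system might have found the best offer the day after it was switched off, while its replacement still had to pay for exploration. The only way to find out is to keep running it, and tomorrow the vendor can make the same reply.

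The difficulty arises whenever one adaptive system replaces another. In this paper we determine what it costs. Write $K$ for the number of arms and $\mu_0$ for a floor on the default's average reward. Our contributions are as follows. **(i)** We formulate conservative bandits with an arbitrary algorithm as the default. **(ii)** We give a method, Probation UCB, that meets the constraint in expectation for every default, at essentially the price of a fixed default arm. **(iii)** We show that it meets the constraint with probability $1-\delta$ at a price that is larger by a factor $\min\{1/\delta,1/\alpha\}$. **(iv)** We prove that this factor is necessary. In particular, deriving an in-expectation guarantee from a high-probability one, which is nearly free for a fixed arm, now loses a factor $1/\alpha$. **(v)** We show that the adversarial version of the problem is not learnable.

The table gives the worst-case price, meaning the term added to the usual $\sqrt{Kn}$ regret, with logarithms suppressed.

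| Constraint holds | Fixed arm (Wu et al.) | Learning default (this paper) |
|---|---|---|
| in expectation | $K/(\alpha\mu_0)$ | $K/(\alpha\mu_0)$ |
| with probability $1-\delta$, $\ \delta\ge\alpha$ | $K/(\alpha\mu_0)$ | $K/(\alpha\delta\mu_0)$ |
| with probability $1-\delta$, $\ \delta<\alpha$ | $K/(\alpha\mu_0)$ | $K/(\alpha^2\mu_0)$ |

### 1.1 Previous Work

Wu et al. (2016) introduced the time-uniform constraint, following Lattimore's (2015) study of the regret to a favoured arm. Later work treats linear and nonlinear contextual models (Kazerouni et al., 2017; Garcelon et al., 2020; Deb et al., 2024), constraints on realized rewards (Du et al., 2021), and reductions with matching lower bounds (Y. Yang et al., 2022). Recent papers consider baselines of uncertain value (Cheng, 2026) and randomized baselines with full support (Hu et al., 2026). In these works the baseline is a fixed policy, or its action is available in every round whatever the learner did before. Remark 3 shows that our problem is then much easier.

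J. Yang et al. (2023) do compare, at all times, with the unobserved trajectory of a prior policy. They control that trajectory through Lipschitz and perturbation assumptions on the policy and the dynamics. We make no such assumptions.

Methods for combining bandit algorithms also compete with learners (Agarwal et al., 2017; Pacchiano et al., 2020; Arora et al., 2021). The closest is that of Cutkosky et al. (2020), who can favour one base learner, and whose probability space we use. Their guarantees, like the others, lose constant factors or additive terms that do not shrink with $\alpha$, so they do not give our constraint. The idea that a base learner may become perfect once it is no longer selected appears in a lower bound of Pacchiano et al. (2020). To our knowledge, its cost under a conservative constraint has not been studied.

Randomized switching thresholds are classical in rent-or-buy problems (Karlin et al., 1994; Purohit et al., 2018). The covering step in Lemma 9 is that of Riesz's rising sun lemma. Our change of measure follows Lai and Robbins (1985); see Gerchinovitz and Lattimore (2016) for other high-probability lower bounds.

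## 2 Bandits with a Learning Default

There are $K$ arms and a known horizon $n$. Arm $i$ gives independent rewards with mean $\mu_i\in[0,1]$ and 1-subgaussian noise. Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. If $I_t$ is the arm played in round $t$, the pseudo-regret is
$$\widetilde R_n=\sum_{t=1}^n\Delta_{I_t}.$$

The *default* is any bandit algorithm, possibly randomized. Left alone, it would play arms $D_1,D_2,\dots$ and observe rewards $Y_1,Y_2,\dots$. Its return and its regret are
$$G_t=\sum_{j=1}^t\mu_{D_j},\qquad r_t=\sum_{j=1}^t d_j,\qquad\text{where } d_j=\Delta_{D_j}.$$

In each round the learner either *delegates* or pulls an arm of its own choice. Its $j$th delegation advances the default by one step: arm $D_j$ is played, and both parties observe $(D_j,Y_j)$. Its own pulls give fresh independent rewards. A learner that has made $m$ pulls of its own by round $t$ has therefore seen only the first $t-m$ steps of the run with which it is compared.

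### 2.1 Conservative Exploration

Fix known parameters $\alpha,\mu_0\in(0,1]$. Define the *shortfall* and the *budget* by
$$S_t=G_t-\sum_{s=1}^t\mu_{I_s},\qquad Z_t=\alpha\max\{G_t,\mu_0t\}-S_t .$$
When the default averages at least $\mu_0$ per round, $Z_t\ge0$ says exactly that
$$\sum_{s=1}^t\mu_{I_s}\ge(1-\alpha)\,G_t .$$
The maximum lets us state results without any assumption on the default. A default that always plays an arm of mean $\mu_0$ gives the problem of Wu et al. As they did, we consider two forms of the constraint:
$$\mathbb P\{Z_t\ge0\text{ for all }t\le n\}\ge1-\delta, \tag{1}$$
$$\mathbb E Z_t\ge0\quad\text{for all }t\le n. \tag{2}$$

Constraint (1) has a consequence that does not refer to the joint law of the two runs. If the default would meet all of a sequence of revenue targets $z_t\ge\mu_0t$ with probability $p$, then the learner meets all the targets $(1-\alpha)z_t$ with probability at least $p-\delta$.

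## 3 The Stochastic Setting

For $\delta\in(0,1]$ we use the notation
$$\varepsilon=\alpha\mu_0,\quad \gamma=\frac\varepsilon3,\quad \beta=\min\Big\{\frac\delta2,\gamma,\frac1n\Big\},\quad L=2\log\frac{4Kn}\beta,\quad Q=8KL .$$
The confidence bounds for an arm with $s$ samples are its empirical mean plus or minus $\sqrt{L/s}$.

### 3.1 The Budget Constraint

Our own pulls are chosen by a *challenger*. This is UCB (Auer et al., 2002) run on those pulls alone: it tries every arm once, and afterwards plays the arm with the largest upper bound. Let $a_j$ be the gap of its $j$th pull, and let $\rho_m=a_1+\dots+a_m$. With probability at least $1-\beta$ we have $\rho_m\le\sqrt{Qm}$ for all $m\le n$ (Lemma 8).

After $k$ delegations and $m=t-k$ challenger rounds,
$$S_t=\rho_m-(r_t-r_k). \tag{3}$$
We pay the challenger's regret, and we save the regret of the default's steps that we have *not* executed. Mistakes that we have watched the default make earn us nothing, since we made them too.

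### 3.2 DefaultFirst — A Naive Algorithm

One can delegate for $\lceil Q/(4\varepsilon^2)\rceil$ rounds and then hand over to the challenger. This is safe, because
$$S_t\le\sqrt{Qm}\le\varepsilon m+\frac{Q}{4\varepsilon}\le\varepsilon t .$$
It is the analogue of BudgetFirst in Wu et al., with the shorter waiting period observed by Y. Yang et al. (2022). Its price is $O(KL/(\alpha\mu_0)^2)$.

For a fixed arm, the quadratic price is avoided by leaving the default as soon as it is known to be poor. By (3), this is unsafe for a default that may stop making mistakes at that very moment.

### 3.3 Probation UCB

Our remedy is to make the moment unpredictable. We keep a lower bound $W$ on the regret the default has incurred, and dismiss the default when $W$ exceeds a secret random threshold. Until then the challenger follows a timetable that the allowance covers on its own. After $k$ delegations it may have had
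$$m_k=\min\{n,\lfloor\gamma^2k^2/Q\rfloor\}$$
rounds.

Let $\lambda(m)$ be the maximum of $0$ and all lower confidence bounds obtained by the challenger during its first $m$ rounds. Let $\theta_k$ be the upper confidence bound for arm $D_k$ computed from the first $k$ delegations.

> **Algorithm 1: Probation UCB**
>
> 1. Set $H=Q/(\gamma\max\{\alpha,\delta\})$ and draw $U$ uniformly from $[H,2H]$.
> 2. Set $k=m=W=0$.
> 3. In each round $t=1,\dots,n$:
>    - If $W>U$ or $m<m_k$, let the challenger play and increase $m$ by one.
>    - Otherwise delegate, increase $k$ by one, and add $(\lambda(m)-\theta_k)^+$ to $W$.

The algorithm treats the default as a black box, and never tries to evaluate the budget.

**Theorem 1.** *For every environment and every default, with probability at least $1-\delta$, Algorithm 1 satisfies $Z_t\ge0$ for all $t\le n$ and*
$$\widetilde R_n\le10\sqrt{KnL}+\frac{48KL}{\alpha\mu_0\max\{\alpha,\delta\}}+\frac{24KL}{\alpha\mu_0}\log\frac9{\alpha\mu_0}+2. \tag{4}$$
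*Its expected regret exceeds the right-hand side by at most $1$.*

The proof, in Appendix A, rests on a deterministic fact. Call a step of the default *unsafe* if dismissal just after that step would eventually make the budget negative. The learner cannot recognize unsafe steps. There may also be many separate stretches of them, because the default can alternate between poor and excellent play. Nevertheless, on the unsafe steps at which we might dismiss it, the default incurs a total regret of only $O(Q/\varepsilon)$, whatever it does. A threshold spread over an interval of length $H$ therefore selects an unsafe step with probability $O(Q/(\varepsilon H))$.

**Remark 2 (Other models).** The analysis uses the environment only through the three properties in Lemma 8. These follow for an optimistic challenger whenever the squared confidence widths, capped at one, sum to at most $Q$ along every sequence of actions. For linear bandits with a fixed action set in $\mathbb R^d$, bounded norms and means in $[0,1]$, this holds with $Q=\widetilde O(d^2)$ (Abbasi-Yadkori et al., 2011). Theorems 1 and 4 then hold with $\widetilde O(d^2)$ in place of $KL$.

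**Remark 3 (A visible default).** Suppose instead that the default is a schedule $D_1,D_2,\dots$, with $D_t$ announced in round $t$ whatever we have done. Keep the challenger's timetable, counting every other round in $k$, and never dismiss. In a non-challenger round, compare $\lambda(m)$ with the upper bound for $D_t$ from earlier rounds in which the default was followed. If $\lambda(m)$ is larger, play the arm that attained it. Otherwise follow the default.

When the confidence bounds hold, these rounds lose nothing to the default, so $S_t\le\rho_m\le\gamma t$. Each has regret at most $\mu^*-\lambda(m)$, plus a confidence width if the default was followed. The sums in Appendix A then give a price of $O((KL/\varepsilon)\log(9/\varepsilon))$. So a default that merely changes over time does not cause the factor $1/\max\{\alpha,\delta\}$. The cause is that the default must be run in order to be seen.

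### 3.4 The Constraint in Expectation

Wu et al. obtain (2) by running their algorithm with $\delta=1/n$. Here the right choice is the opposite extreme.

**Theorem 4.** *For every environment, every default and every $\delta\in(0,1]$, Algorithm 1 satisfies*
$$\mathbb E\sum_{s=1}^t\mu_{I_s}\ge\mathbb EG_t-\alpha\mu_0t\qquad\text{for all }t\le n,$$
*and hence (2). With $\delta=1$ its regret satisfies*
$$\mathbb E\widetilde R_n=O\Big(\sqrt{KnL}+\frac{KL}{\alpha\mu_0}\log\frac9{\alpha\mu_0}\Big).$$

Thus any bandit heuristic can be given a worst-case guarantee while losing at most $\varepsilon$ per round in expectation, in every environment and at every time. This includes the environments in which the heuristic is exceptionally good.

The idea of the proof (Appendix B) is that timely dismissals pay for untimely ones. If the probability of dismissal by step $t$ is $P$, the default's regret must have swept through a length $HP$ of possible thresholds. The expected saving is then about $HP^2/2$ or more, while the expected cost is at most $P\sqrt{Qt}$. The difference is at most $Qt/(2H)$, which the allowance covers.

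## 4 The Adversarial Setting

Now let the rewards be a table $(X_{t,i})$ with entries in $[0,1]$, fixed in advance. Let $G_t$ be the reward that the default collects in $t$ rounds when run alone on the table. The learner knows the default's code and observes only its own rewards. Regret is measured against the best fixed arm.

For a default arm with constant reward, Wu et al. obtain an additive price in this setting too. For a learning default no such result is possible, because an observation that the default misses cannot be made up later.

**Theorem 5.** *Let $K=3$, let $n$ be even and let $\alpha\le1/10$. There are a deterministic default and a finite set of tables, each with $G_t\ge t/4$ for all $t$, with the following property. Any learner whose expected total reward is at least $(1-\alpha)G_n$ on each of these tables has expected regret at least $n/40$ on one of them.*

The proof is in Appendix C. It uses only the weakest form of the constraint: in expectation, and at the final round.

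## 5 Lower Bound on the Regret

A fixed arm is a special case of a default, so Theorem 9 of Wu et al. applies under (2). For unit-variance Gaussian rewards it gives a worst-case expected regret of $\Omega(\sqrt{Kn}+K/(\alpha\mu_0))$, provided that
$$\min\{\mu_0,1-\mu_0\}\ge\max\Big\{\frac1{2\sqrt\alpha},\sqrt{e+1/2}\Big\}\sqrt{\frac{K-1}n}.$$
Theorem 4 is therefore optimal up to logarithmic factors. We now show that the much larger price in Theorem 1 is also necessary.

**Theorem 6.** *There is a universal constant $c>0$ such that the following holds. Let $K\ge3$, $\mu_0\le1/3$, $\alpha\le1/128$, $\delta\le1/2$ and $n\ge K\log(1/\delta)/(\alpha\mu_0)^2$. There are a deterministic default and $K$ unit-variance Gaussian environments, with all means in $[\mu_0,3\mu_0]$, such that any learner satisfying (1) in each of them has*
$$\mathbb E\widetilde R_n\ \ge\ \frac{cK}{\alpha^2\mu_0}\log\Big(1+\frac\alpha\delta\Big)\ \ge\ \frac{cK}{\alpha\mu_0(\alpha+\delta)}$$
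*in one of them. The learner may know the default's code.*

The default in the proof (Appendix D) stays on a poor arm for a geometrically distributed time, and then tests the other arms one after another. Whenever the learner leaves it, there is a small chance that it was about to start testing, and that it would have come to the best arm early.

Theorems 1 and 6 agree on the price up to logarithmic factors for every $\delta\le1/2$. For constant $\mu_0$ and $\delta\le\alpha$, they show that DefaultFirst cannot be substantially improved. At the customary confidence level the bounds match up to a constant.

**Corollary 7.** *Let $K\ge3$, $\alpha\le1/128$, $e^{-1/\alpha}\le\mu_0\le1/3$ and $\delta=1/n$, where $n\ge2$ and*
$$\frac{K\log n}{\alpha^2\mu_0^2}\le n\le\frac{K\log n}{\alpha^4\mu_0^2}.$$
*The minimax expected regret under (1), over all defaults and environments, is $\Theta\big(K\log n/(\alpha^2\mu_0)\big)$.*

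*Proof.* Here $L=O(\log n)$ and $\log(9/\varepsilon)=O(1/\alpha)$, so every term of (4) is at most of the stated order. Since $n\ge\alpha^{-2}$, we have $\log(1+\alpha n)\ge\frac12\log n$, and Theorem 6 gives the matching bound. ∎

At the lower end of this range, Theorem 2 of Wu et al. gives a regret for a fixed default arm that is smaller by a factor of order $1/\alpha$.

## 6 Conclusion

A learning default is no more expensive to protect than a fixed arm, up to logarithms, if the protection is required on average. Protecting it with high confidence is polynomially more expensive, because more samples of the arms do not reveal what the default would have done next.

Our bounds leave logarithmic gaps outside Corollary 7, and we have not optimized the constants. We do not know whether the factor $\log(1/\varepsilon)$ in Theorem 4 can be removed. It would also be useful to identify conditions on the default, weaker than the visibility of Remark 3, that restore a logarithmic dependence on $\delta$.

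# Appendix

## A Proof of Theorem 1

The default and the challenger each use only their own observations. We may therefore generate in advance an $n$-step run of each, independently of one another and of $U$. Let $\mathcal G$ be the $\sigma$-algebra generated by the two runs. Let $F\in\mathcal G$ be the event that all confidence bounds in both runs are valid. A union bound over runs, arms and sample sizes gives
$$\mathbb P(F^c)\le2Kn\cdot2e^{-L/2}=\beta .$$

**Lemma 8.** *On $F$ the following hold.*

- **(a)** $\sum_{j\le n}a_j^2\le Q$, *and hence $\rho_m\le\sqrt{Qm}$ for all $m\le n$.*
- **(b)** *$0\le\lambda(m)\le\mu^*$ for $m\le n$, and $\mu^*-\lambda(m)\le\sqrt{Q/(m+1)}$ for $m<n$.*
- **(c)** *$\theta_j\ge\mu_{D_j}$ for all $j\le n$, and $\sum_{j\le n}(\theta_j-\mu_{D_j})\le\sqrt{2Qn}$.*

*Proof.* Suppose the challenger chooses an arm that already has $s\ge1$ samples. Its upper bound is then at least $\mu^*$. So its lower bound, and therefore its mean, is at least $\mu^*-2\sqrt{L/s}$.

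It follows that a suboptimal arm $i$ is pulled at most $1+4L/\Delta_i^2$ times. Hence $\sum_ja_j^2\le K(1+4L)\le Q$, and Cauchy–Schwarz gives the rest of (a).

The first part of (b) is immediate, and the second is trivial if $m+1<2K$. Otherwise some arm is chosen at least $(m+1)/K$ times among the first $m+1$ choices. At the last of these it has $s\ge(m+1)/(2K)$ samples, all from the first $m$ rounds. Thus $\mu^*-\lambda(m)\le2\sqrt{L/s}\le\sqrt{Q/(m+1)}$.

For (c), at the default's $s$th pull of an arm we have $0\le\theta_j-\mu_{D_j}\le2\sqrt{L/s}$. Summing over pulls and arms gives at most $4\sqrt{KLn}=\sqrt{2Qn}$. ∎

The next lemma bounds the weight of the unsafe steps.

**Lemma 9.** *Let $a_1,\dots,a_n,d_1,\dots,d_n\ge0$ and $b>0$. Call $k\in\{1,\dots,n\}$ exposed if, for some $t\in\{k,\dots,n\}$,*
$$\sum_{j=k}^td_j+bt<\sum_{j=1}^{t-k}a_j .$$
*Then*
$$\sum_{k\ \mathrm{exposed}}d_k\le\frac1{2b}\sum_{j=1}^na_j^2 .$$

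*Proof.* Define
$$\Phi(x)=\sum_{j\le n}(a_j-x)^+,\qquad x_t=\min\{x\ge0:\Phi(x)\le bt\}.$$
The sequence $(x_t)$ is nonincreasing. For $x\ge0$, we have $x_t>x$ exactly when $\Phi(x)>bt$. Therefore
$$\sum_{t\ge1}x_t=\int_0^\infty\#\{t\ge1:bt<\Phi(x)\}\,dx\le\frac1b\int_0^\infty\Phi(x)\,dx=\frac1{2b}\sum_ja_j^2 . \tag{5}$$
Suppose that $k$ is exposed, with witness $t$. Since
$$\sum_{j\le t-k}a_j\le(t-k)x_t+\Phi(x_t)\le(t-k)x_t+bt,$$
we obtain
$$\sum_{j=k}^td_j<(t-k)x_t\le\sum_{j=k}^tx_j . \tag{6}$$
Take the smallest exposed index $k_1$ and a witness $t_1$. Then take the smallest exposed $k_2>t_1$ and a witness $t_2$, and so on. The intervals $[k_i,t_i]$ are disjoint and cover all exposed indices. Summing (6) over them and applying (5) proves the lemma. ∎

**The dismissal step.** At the $k$th delegation the challenger has played exactly $m_{k-1}$ rounds. For all $k\le n$, define the $\mathcal G$-measurable quantities
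$$g_k=(\lambda(m_{k-1})-\theta_k)^+,\qquad W_k=g_1+\dots+g_k .$$
Let $\tau=\min\{k\le n:W_k>U\}$, with $\min\emptyset=\infty$. The algorithm makes at most $\tau$ delegations. On $F$, Lemma 8 gives $0\le g_k\le d_k$, and so
$$p_k:=\mathbb P(\tau=k\mid\mathcal G)\le\frac{g_k}H\le\frac{d_k}H . \tag{7}$$
If $k\le1/\gamma$, then $m_{k-1}=0$ and $\lambda(m_{k-1})=0$. On $F$ this gives $g_k=p_k=0$.

Suppose that $F$ holds and that $k$ delegations have been made by the end of round $t$. If $k<\tau$, the challenger has played at most $m_k$ rounds, so its regret is at most $\sqrt{Qm_k}\le\gamma k$. By (3),
$$S_t\le\gamma t-(r_t-r_k)\quad\text{if }k<\tau,\qquad S_t=\rho_{t-\tau}-(r_t-r_\tau)\quad\text{if }k=\tau. \tag{8}$$
A negative budget requires $S_t>\varepsilon t=3\gamma t$. On $F$ it can therefore occur only when $k=\tau$.

**The constraint when $\delta\ge\alpha$.** Suppose that $F$ holds and $Z_t<0$. Since $t\ge\tau>1/\gamma$, we have $d_\tau\le1\le\gamma t$. Together with (8) this gives
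$$\sum_{j=\tau}^td_j+2\gamma t\le(r_t-r_\tau)+3\gamma t<\rho_{t-\tau}.$$
Thus $\tau$ is exposed for $b=2\gamma$. The set of exposed indices is $\mathcal G$-measurable. By (7), Lemma 9 and Lemma 8(a), on $F$,
$$\mathbb P(Z_t<0\text{ for some }t\le n\mid\mathcal G)\le\frac1H\cdot\frac Q{4\gamma}=\frac\delta4 .$$
Hence $F$ and the constraint hold together with probability at least $1-\beta-\delta/4\ge1-\delta$.

**The constraint when $\delta<\alpha$.** We show that the budget is never negative on $F$. Suppose that $k=\tau$, and write $m=t-\tau$. Then
$$\mu^*\tau\ge r_\tau\ge W_\tau>H\ge\frac Q{\alpha\varepsilon},\qquad G_t\ge G_t-G_\tau=\mu^*m-(r_t-r_\tau).$$
Bounding the maximum in $Z_t$ below by the average,
$$Z_t\ge\frac{\alpha G_t+\varepsilon t}2+(r_t-r_\tau)-\rho_m\ge\frac{\alpha\mu^*m+\varepsilon\tau}2-\rho_m\ge\sqrt{\alpha\varepsilon\mu^*\tau m}-\sqrt{Qm}\ge0 .$$

**The regret.** Assume $F$, and let $k$ be the total number of delegations. Then $W_k\le U+1\le2H+1$. Moreover,
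$$d_j-g_j\le(\mu^*-\lambda(m_{j-1}))+(\theta_j-\mu_{D_j}).$$
Lemma 8 therefore gives
$$\widetilde R_n=\rho_{n-k}+r_k\le\sqrt{Qn}+2H+1+\sqrt{2Qn}+\sum_{j=1}^k(\mu^*-\lambda(m_{j-1})).$$
For $j\le k$ we have $m_{j-1}<n$, and so $\gamma^2(j-1)^2/Q<m_{j-1}+1\le n$. It follows that $k-1<\sqrt{Qn}/\gamma$. By Lemma 8(b), it also follows that the $j$th term of the last sum is at most $\min\{1,Q/(\gamma(j-1))\}$. The sum is thus at most
$$1+\int_0^{\sqrt{Qn}/\gamma}\min\Big\{1,\frac Q{\gamma x}\Big\}dx\le1+\frac Q\gamma\log\frac e\gamma+\sqrt{Qn}.$$
Here we integrated exactly up to $x=Q/\gamma^2$ and bounded the integrand by $\gamma$ beyond that point.

Substituting the values of $Q$, $\gamma$ and $H$ gives (4), since $(2+\sqrt2)\sqrt8\le10$ and $3e\le9$. This bound holds on all of $F$. The complement contributes at most $\beta n\le1$ to the expected regret. ∎

## B Proof of Theorem 4

We keep the notation of Appendix A and fix $t\le n$. Since $r_k$ is nondecreasing in $k$, both cases of (8) imply that on $F$
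$$S_t\le\gamma t+\mathbb 1\{\tau\le t\}\big(\sqrt{Qt}-(r_t-r_\tau)\big).$$
Let $P=\sum_{k\le t}p_k$. By (7), $d_j\ge Hp_j$ and $p_j\le1/H$. Hence
$$\mathbb E\big[\mathbb 1\{\tau\le t\}(r_t-r_\tau)\mid\mathcal G\big]=\sum_{k<j\le t}p_kd_j\ge\frac H2\Big(P^2-\sum_{k\le t}p_k^2\Big)\ge\frac{HP^2}2-\frac t{2H}.$$
We also have $P\sqrt{Qt}-HP^2/2\le Qt/(2H)$, as well as $Q\ge1$ and $H\ge Q/\gamma$. So on $F$,
$$\mathbb E[S_t\mid\mathcal G]\le\gamma t+\frac{(Q+1)t}{2H}\le2\gamma t .$$
Outside $F$ we use $S_t\le t$ and $\mathbb P(F^c)\le\gamma$. Altogether $\mathbb ES_t\le3\gamma t=\alpha\mu_0t$. The regret bound is that of Theorem 1 with $\delta=1$. ∎

## C Proof of Theorem 5

Let $h=n/2$, and draw $\xi_1,\dots,\xi_h$ independently and uniformly from $\{0,1\}^h$. Let $z$ be their coordinatewise sum modulo 2.

In round $t\le h$, arms 1 and 2 pay $1/2$. Arm 3 pays $1/4+u_t/8$, where $u_t\in[0,1)$ has binary digits $\xi_t$. The default plays arm 3 in these rounds and computes $z$ from its rewards. In round $h+j$ it plays arm $1+z_j$.

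We complete the table in two ways. In type A, arm $1+z_j$ pays $1$ in round $h+j$ and the other arms pay $0$. In type B, arms 1 and 2 pay $1$ throughout the second half and arm 3 pays $0$. In both types the default earns at least $1/4$ in every round.

Let $q$ be the probability that the learner plays an arm other than 3 at some time in the first half. It is the same for both types. On this event some $\xi_t$ is unobserved, so $z$ is uniform given the learner's observations in the first half. In type A the learner then earns at most $h/2$ in expectation in the second half, where the default earns $h$. It gains at most $h/4$ on the default in the first half. Outside this event it never gains on the default.

Since $G_n\le11h/8$, averaging the constraint over the tables of type A gives
$$\frac{qh}4\le\frac{11\alpha h}8,$$
and so $q\le0.55$.

In type B, arm 1 is optimal in every round, and playing arm 3 throughout the first half costs at least $h/8$. The expected regret, averaged over these tables, is at least $0.45\,h/8\ge n/40$. ∎

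## D Proof of Theorem 6

Let $M=K-1\ge2$ and $\eta=48\varepsilon$, so that $\eta\le\mu_0\le1/3$. In environment $0$, arm $K$ has mean $\mu_0$ and the *candidates* $1,\dots,M$ have mean $2\mu_0$. Environment $i\in\{1,\dots,M\}$ is the same, except that arm $i$ has mean $2\mu_0+\eta$.

We will choose $\ell$ with $1\le\ell\le2\log(1/\delta)$, and set $N=\lceil M\ell/\eta^2\rceil$. The assumption on $n$ ensures that $N\le n$. The pseudo-regret is nondecreasing, so it suffices to bound it at round $N$.

**Step 1: A change of measure.** Call an experiment *frozen* if every delegation plays arm $K$ and returns an independent draw from a fixed distribution, the same in all environments. Let $\mathbb P_i$ be the law of its first $N$ rounds in environment $i$. Let $T_i$ be the number of pulls of arm $i$ in those rounds. We claim that there are a candidate $i$ and an event $E$ such that
$$\mathbb P_0(E)\ge\frac14,\qquad\text{and on }E:\quad T_i\le\frac{3N}4,\quad\frac{d\mathbb P_i}{d\mathbb P_0}\ge e^{-5\ell}. \tag{9}$$

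Choose $i$ with $\mathbb E_0T_i\le N/M$, and put $u=3N/(2M)$. Then $u\le3N/4$ and $\eta^2u\le2\ell$. Markov's inequality gives $\mathbb P_0(T_i\le u)\ge1/3$.

Let $V_s$ be the sum of the first $s$ rewards of arm $i$, minus $2\mu_0s$. The log-likelihood ratio is $\eta V_{T_i}-\eta^2T_i/2$. By the Gaussian maximal inequality,
$$\mathbb P_0(T_i\le u,\ \eta V_{T_i}<-4\ell)\le\exp\Big(-\frac{16\ell^2}{2\eta^2u}\Big)\le e^{-4}<\frac1{12}.$$
So $E=\{T_i\le u,\ \eta V_{T_i}\ge-4\ell\}$ satisfies (9).

**Step 2: The case $\delta>e^{-19}$.** Take $\ell=1$ and the default that always plays arm $K$. By (9), the expected regret in environment $i$ is at least
$$\frac{e^{-5}}4\cdot\frac{\eta N}4=\Omega(K/\varepsilon).$$
This suffices, because $\alpha^{-1}\log(1+\alpha/\delta)\le1/\delta\le e^{19}$. From now on assume that $\delta\le e^{-19}$.

**Step 3: The default.** Set
$$J=\Big\lfloor\min\Big\{\frac1{64\alpha},\frac{e^{-18}}\delta\Big\}\Big\rfloor\ge2,\qquad \ell=\frac1{18}\log\frac1{J\delta}\ge1,\qquad w=\lceil\alpha N\rceil,\qquad h=Jw .$$
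Since $\alpha N\ge2\alpha/\eta^2\ge1/(128\alpha)\ge1$, we have $w\le2\alpha N$ and $h\le N/32$.

Let $y$ be the $(1-1/h)$-quantile of $\mathcal N(\mu_0,1)$, and split $(y,\infty)$ into $M$ intervals of equal probability. The default acts as follows.

1. It plays arm $K$ until it receives a reward above $y$. Let $\sigma$ be the number of these pulls.
2. It then visits the candidates in cyclic order, starting with the one indexed by the interval containing that reward.
3. A visit ends when the sum of $Y_j-2\mu_0-\eta/2$ over the visit falls below $-1/\eta$.

This is a deterministic algorithm. The time $\sigma$ is geometric with mean $h$. The first candidate is uniform, and independent of $\sigma$ and of the earlier rewards.

**Step 4: The default is sometimes lucky.** In environment $i$, call the default *lucky* if it spends at most $N/16$ steps on other candidates before reaching $i$, and then never leaves $i$. We show that this has probability at least $1/4000$.

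On a wrong candidate the increments of the sum are $\mathcal N(-\eta/2,1)$. For $s\ge4/\eta^2$, the visit lasts more than $s$ steps with probability at most $e^{-s\eta^2/32}$. Its expected length is therefore at most $1+4/\eta^2+32/\eta^2\le37/\eta^2$.

With probability at least $1/1200$, at most $M/1200$ candidates precede $i$. Given this, their total expected time is at most $37N/1200\le N/32$. By Markov's inequality it is at most $N/16$ with probability at least $1/2$.

On arm $i$ the increments are $\mathcal N(\eta/2,1)$, so the exponential of $-\eta$ times the sum is a martingale. By Ville's inequality, the visit ends with probability at most $1/e$. The claim follows, since
$$\frac1{1200}\cdot\frac12\cdot\Big(1-\frac1e\Big)\ge\frac1{4000}.$$

**Step 5: The learner cannot leave early.** Apply Step 1 to the frozen experiment whose delegations return $\mathcal N(\mu_0,1)$ conditioned to be at most $y$. Let $\kappa$ be its number of delegations in $N$ rounds.

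The real experiment can be built from the frozen one by drawing $\sigma$, the reward $Y_\sigma$ and the default's later rewards independently of it. The two experiments agree until the reward of the $\sigma$th delegation is revealed. The frozen run, $\sigma$ and the default's luck are independent.

Suppose that $\mathbb P_0(\kappa\ge h)\le1/12$. Then (9) gives
$$\mathbb P_i(E\cap\{\kappa<h\})\ge e^{-5\ell}/6 .$$
Given any frozen run with $\kappa<h$, the probability that $\kappa<\sigma\le\kappa+w$ is at least
$$\frac wh\Big(1-\frac1h\Big)^{2(h-1)}\ge\frac1{e^2J}.$$
So in environment $i$ the events $E$, $\{\kappa<h\}$, $\{\kappa<\sigma\le\kappa+w\}$ and luck occur together with probability at least
$$\frac{e^{-5\ell}}{24000\,e^2J}>\frac{e^{-18\ell}}J=\delta .$$

On their intersection the real learner behaves as the frozen one for all $N$ rounds, and $\sigma\le2h\le N/16$. Hence
$$\sum_{t=1}^N\mu_{I_t}\le2\mu_0N-\mu_0\kappa+\frac34\eta N,\qquad G_N\ge2\mu_0N-\mu_0\sigma+\frac78\eta N .$$
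It follows that
$$S_N\ge\frac{\eta N}8-\mu_0w\ge6\varepsilon N-2\varepsilon N=4\varepsilon N .$$
But $\alpha\max\{G_N,\mu_0N\}\le3\varepsilon N$, so $Z_N<0$. This contradicts (1), and therefore $\mathbb P_0(\kappa\ge h)>1/12$.

**Step 6: The cost of staying.** Consider environment $0$. If $\kappa\ge h$ and $\sigma\ge h$, the real learner plays arm $K$ at least $h$ times. Since $\mathbb P(\sigma\ge h)=(1-1/h)^{h-1}\ge1/e$,
$$\mathbb E\widetilde R_N\ge\frac{\mu_0h}{12e}\ge\frac{J\varepsilon N}{12e}\ge\frac1{12e\cdot48^2}\cdot\frac M\varepsilon\,J\ell .$$
It remains to show that $J\ell=\Omega(\alpha^{-1}\log(1+\alpha/\delta))$.

If the minimum defining $J$ is attained by its second term, then $J\ell\ge e^{-18}/(2\delta)$, and $1/\delta\ge\alpha^{-1}\log(1+\alpha/\delta)$. Otherwise $1/(128\alpha)\le J\le1/\alpha$. In that case $18\ell\ge\log(\alpha/\delta)$, so $\log(1+\alpha/\delta)\le1+18\ell\le19\ell$.

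This proves the first inequality of the theorem. The second follows from $\log(1+x)\ge x/(1+x)$. ∎

**Remark 10.** For learners that must work with every default as a black box, the bound does not depend on how the two runs are coupled. Use the defaults that play arm $K$ for $s$ steps and arm $i$ afterwards, for $s\le\infty$ and $i\le M$. Their returns $G_t$ are deterministic. A learner that satisfies (1) for each of them also satisfies it when $s$ is geometric with mean $h$. Steps 5 and 6 then apply with unconditioned rewards in the frozen experiment, and with luck having probability one.
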